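# Hypothesis Testing on Trees Through a Finite-Memory Bottleneck

Claude

*Autonomous unpublished manuscript*

**Abstract.** Belief propagation pools evidence along a tree without loss, but its messages are real numbers. We determine what is lost when each node may forward only one of $S$ symbols. On a complete tree of fixed degree, testing a signal of strength $\delta$ with error $e^{-L}$ takes
$$\delta^{-2-\Theta(1/S^2)}\,L^{1+\Theta(1/S)}$$
samples, up to a constant factor. The lower bound holds for every $S\ge2$ and for arbitrary node-dependent rules. The upper bound holds once $S$ exceeds a constant. This settles a question of Kanoria and Montanari, whose converse for $S>2$ covers only a restricted class of rules. We also prove that the error is subexponential on every tree of bounded degree. Finally, we show that $S$-symbol message passing misses the Kesten–Stigum reconstruction threshold by $\Theta(1/S^2)$, which identifies the exponent left open by Jain, Koehler, Liu and Mossel.

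## 1 Introduction

Recursive Bayesian aggregation underlies distributed testing, social learning and inference in graphical models. Each node combines the posteriors of its children and passes the result upward. The number of values this posterior can take grows with the data beneath it, so a node with fixed memory must compress it. A single compression typically costs a constant factor in sample size. In a deep tree the losses compound and change the rates themselves.

Kanoria and Montanari (2011) studied this effect for two hypotheses. With $n$ samples and $S$ symbols, their scheme has error $\exp(-n^{1-O(1/S)})$. They proved that exponential decay is impossible for $S=2$. For larger $S$, their converse assumes that all nodes use one rule satisfying an irreducibility condition. This left open whether general rules achieve exponential decay, and how the exponent depends on $S$.

*Table 1: Known and new results for trees of fixed degree.*

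| Quantity | Earlier work | This work |
|---|---|---|
| $1-\rho$ in the error $e^{-n^\rho}$, complete tree | Between $e^{-O(S)}$ and $O(1/S)$, restricted rules | $\Theta(1/S)$, all rules |
| $1-\rho$, arbitrary tree | Positive for $S=2$ on paths and complete trees | $\Omega(1/(S\log S))$ |
| Exponent of $1/\delta$ | Known for AND/OR formulas | $2+\Theta(1/S^2)$ |
| Gap to the reconstruction threshold | Between two powers of $1/S$ | $\Theta(1/S^2)$ |

Our contributions are to:

- give a protocol that prunes each posterior under an error budget, and prove that its sample complexity is optimal up to the constants in the two excess exponents (Theorem 1);
- bound the error of arbitrary rules, on complete and on arbitrary trees, through an area inequality for planar staircases (Theorem 2);
- locate the reconstruction threshold of finite-memory belief propagation (Theorem 3).

**Context.** Testing with finite memory goes back to Cover (1969). On a path, Tay, Tsitsiklis and Win (2008) proved subexponential error for binary messages, and Braverman, Garg and Zamir (2021) found the order of the number of bits needed to detect a small bias. Kazemi, Pensia and Jog (2025) treat the case where every message reaches a central server. For AND/OR formulas, the cost of amplifying a bias was determined by Valiant (1984) and Boppana (1985).

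Evans, Kenyon, Peres and Schulman (2000) conjectured that bounded memory cannot reach the reconstruction threshold. Jain, Koehler, Liu and Mossel (2019) proved this, with polynomial bounds on the gap. We use their idea that an efficient message must be nearly Gaussian, which a variable with few values cannot be. The sharp order requires Gaussianity at resolution $1/S$. We obtain it by using one branch of the tree to smooth all the others (Lemma 3).

## 2 Inference on Trees

Fix $k,S\ge2$ and a complete $k$-ary tree with $n$ leaves, which form level $0$. Each node $v$ has a hidden label $Y_v\in\{\pm1\}$. The root label is uniform. Each child independently copies its parent's label with probability $(1+\theta)/2$, where $0<\theta\le1$. Write $\Lambda=k\theta^2$. Each leaf independently observes a sample from $P$ if its label is $+1$, and from $Q$ otherwise.

Every node sends a message $M_v$ with at most $S$ values. A leaf computes it from its sample, and any other node from its children's messages. Rules may be privately randomized, may differ between nodes, and may depend on all parameters.

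*Testing* is the case $\theta=1$. *Reconstruction* is the case in which leaves observe their own labels. The *error* is the sum of the two conditional error probabilities of the best guess of the root label from the root message. For testing, let $n^*(S,L)$ be the least $n$ for which error at most $e^{-L}$ is attainable.

The *belief* at $v$ is $\xi_v=\mathbb E[Y_v\mid M_v]$. It has mean zero. Put $V_v=\mathbb E\xi_v^2$ and $W_v=\mathbb E\xi_v^4$, and call $W_v/V_v^2$ the kurtosis. The error equals $1-\mathbb E|\xi_{\rm root}|$. The Hellinger affinity between the two conditional laws of $M_v$ is
$$\mathbb E\sqrt{1-\xi_v^2}\in[\,1-V_v,\ 1-V_v/2\,]. \tag{1}$$
Thus $V_v$ is the squared Hellinger distance up to a factor of two.

## 3 Finite-Memory Belief Propagation

A child $u$ alone gives belief $\theta\xi_u$ about its parent. Two conditionally independent beliefs $x,y$ with laws $\mu,\nu$ have joint law $(1+xy)\mu(dx)\nu(dy)$, and combine to
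$$\frac{x+y}{1+xy}. \tag{2}$$
Let $\tilde\xi_v$ be the belief given the messages of all $k$ children. Every rule satisfies $\xi_v=\mathbb E[\tilde\xi_v\mid M_v]$.

### 3.1 Compressing the Beliefs

> **Algorithm 1: Budgeted merging.** The input is a finitely supported belief with variance $V$, and a budget $\epsilon$.
> 1. Sort its values. Merging adjacent values $x,x'$ with probabilities $p,p'$ replaces them by their weighted mean. The cost is the variance lost, $\frac{pp'}{p+p'}(x-x')^2$.
> 2. Repeatedly perform the cheapest merge. Stop before the total cost would exceed $\epsilon V$.
> 3. Send the index of the merged class.

Koppel, Pradhan and Rajawat (2020) use greedy pruning under a Hellinger budget after each Bayesian update for Gaussian processes. Greedy merging of channel outputs is due to Tal and Vardy (2013), and Kartowsky and Tal (2019) proved its $S^{-2}$ rate. Lemma 2 is a version relative to the signal strength.

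### 3.2 The Full Protocol

> **Algorithm 2: Testing on a tree.**
> 1. While $kV\le1/20$, apply (2) and then Algorithm 1. Afterwards send the sign of the belief.
> 2. Count these bits exactly over a few levels and threshold the count. Do this twice, and encode the resulting bit as $0$ or $S-1$.
> 3. At all later levels, send $\min\{S-1,\lfloor\Sigma/g\rfloor\}$, where $\Sigma$ is the sum of the children's messages and $g=k(1-1/S)$.

The last stage is a form of the quantized-sum rule of Kanoria and Montanari. Appendix B specifies the budget and the stage lengths.

## 4 Balancing Accuracy and Memory

Let $\xi$ be the belief given one uncompressed sample. Put $\delta^2=\mathbb E\xi^2$ and $\mathsf D=\max\{\mathrm{KL}(P\|Q),\mathrm{KL}(Q\|P)\}$.

**Assumption 1.** For some $K\ge40$, we have $0<\delta^2\le1/2$, $\ \mathbb E\xi^4\le K\delta^4$ and $\mathsf D\le K\delta^2$.

This excludes evidence that comes mainly from rare samples. For $0<a\le1/2$, it holds with an absolute $K$ and $\delta\asymp a$ for the coins $\mathrm{Bernoulli}((1\pm a)/2)$ and for unit-variance Gaussians with means $\pm a$.

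**Theorem 1.** *Under Assumption 1, there are $c,C,S_0>0$, depending only on $k$ and $K$, such that for every $L\ge\log3$:*

1. *if $S\ge S_0$, then $n^*(S,L)\le C\,\delta^{-2-C/S^2}L^{1+C/S}$;*
2. *if $S\ge2$, then $n^*(S,L)\ge c\,\delta^{-2-c/S^2}L^{1+c/S}$.*

*Proof.* See Appendix B.

Without a memory limit, $\Theta(L/\delta^2)$ samples are needed. Theorem 1 shows that the alphabet size required to match this up to a constant is of order
$$1+\sqrt{\log(1/\delta)}+\log L.$$
The two exponents have different origins. For a weak signal, rounding at resolution $1/S$ acts as centered noise and costs $1/S^2$. For a strong signal, the least favorable rounding determines the error and costs $1/S$.

The second cost does not need Assumption 1.

**Theorem 2.** *Let $0<\mathsf D<\infty$, and suppose that a testing network with $n\ge1$ samples has error at most $e^{-L}$.*

1. *On the complete $k$-ary tree, with $C=C(k)$,*
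$$L\le\log2+C\max\{1,\mathsf D\}^{1-\rho}(n\mathsf D)^\rho,\qquad \rho=1+\frac{\log\left(1-\frac{k-1}{kS}\right)}{2\log k}.$$
2. *On any rooted tree whose nodes each have at most $k$ children and at most one sample, $L\le C'n^{1-c/(S\log S)}$, where $c=c(k)>0$ and $C'=C'(k,S,\mathsf D)$.*

*Proof.* See Appendix C.

Algorithm 2 attains the exponent $1+\log(1-1/S)/\log k$. As $S\to\infty$, part 1 therefore determines the deficit from $1$ within a factor $2k/(k-1)\le4$.

**Theorem 3.** *For reconstruction, there are $c,C>0$, depending only on $k$, such that for every $S\ge2$:*

1. *if $k\theta^2\le1+c/S^2$, then $V_{\rm root}\to0$ as the depth grows, uniformly over all rules;*
2. *if $k\theta^2\ge1+C/S^2$, then some rules have $V_{\rm root}=1/S^2$ at every depth.*

*Proof.* See Appendix D.

## 5 Conclusion

An alphabet of size $S$ loses a fraction $\Theta(1/S^2)$ of the evidence per level while the evidence is weak, and $\Theta(1/S)$ once it is strong. Node-dependent rules avoid neither loss. We have not determined the leading constants, or whether the factor $\log S$ in Theorem 2(2) is needed.

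## Appendix A: Technical Lemmas

Unless stated otherwise, constants depend only on $k$ and $K$. For centered laws we use Zolotarev's metric
$$\zeta(\mu,\nu)=\sup\Big\{\Big|\int f\,d(\mu-\nu)\Big|:\ |f''|\le2\Big\}.$$
Convolving both laws with a third does not increase it. By Taylor's formula, the distance between the laws of $X$ and $\mathbb E[X\mid M]$ is at most the difference of their variances.

**Lemma 1.** *Let $V$ and $W$ be the largest $V_u$ and $W_u$ among the children $u$ of $v$. Then*
$$\theta^2\sum_uV_u-(\Lambda V)^2\le\mathbb E\tilde\xi_v^2\le\theta^2\sum_uV_u,\qquad \mathbb E\tilde\xi_v^4\le\Lambda^2(W/k+20V^2).$$
*The law of $\tilde\xi_v$ is within $C\Lambda^2W$, in $\zeta$, of the convolution of the laws of the $\theta\xi_u$.*

*Proof.* First combine two beliefs. Let $x,y$ be independent with their respective laws, with second moments $V_1,V_2$ and fourth moments $W_1,W_2$. Put $r=x+y$, $z=xy$ and $w=1+z$, so that $|r|\le w\le2$. By (2), a function $f$ of the combined belief has expectation $\mathbb E[wf(r/w)]$. Terms with $w=0$ are zero.

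For the second moment,
$$r^2/w=r^2-zr^2+z^2r^2/w.$$
Here $\mathbb Ezr^2=2V_1V_2$ and $0\le r^2/w\le2$. So the second moment lies in $[V_1+V_2-2V_1V_2,\ V_1+V_2]$.

For the fourth moment,
$$r^4/w^3=r^4-3zr^4+z^2(6+8z+3z^2)r^4/w^3\le r^4-3zr^4+34z^2.$$
Cauchy–Schwarz gives $\mathbb Ezr^4=4W_1V_2+6\,\mathbb Ex^3\,\mathbb Ey^3+4V_1W_2\ge0$. So the fourth moment is at most $W_1+W_2+40V_1V_2$.

For $\zeta$, we may take $f(0)=f'(0)=0$. Then $|f(a)-af'(a)|\le a^2$. Integrating the derivative of $wf(r/w)$ in $w$ gives
$$|wf(r/w)-f(r)|\le|z|r^2/w\le|z|(r^2+2|z|)\le3(x^4+y^4).$$

Apply these three bounds $k-1$ times to the beliefs $\theta\xi_u$, using $V^2\le W$ for the last claim. ∎

**Lemma 2.** *If $S\ge3$ and the input has kurtosis at most $2K$, then Algorithm 1 with $\epsilon=32\sqrt{2K}/(S-2)^2$ leaves at most $S$ values.*

*Proof.* Rescale so that the fourth moment is $1$. Merging does not increase it.

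Among $N\ge3$ values, at least $N-2$ adjacent pairs lie on one side of zero. For such a pair, let $x$ be the outer value, $p$ its probability and $b$ the gap. Its cost is at most $pb^2$. By Hölder's inequality,
$$\sum(pb^2)^{1/3}\le\Big(\sum p(1+|x|)^4\Big)^{1/3}\Big(\sum\frac b{(1+|x|)^2}\Big)^{2/3}\le16^{1/3}2^{2/3}=4.$$
The cheapest merge therefore costs at most $64/(N-2)^3$. Sum over $N>S$ and undo the scaling. Reaching $S$ values costs at most $32\sqrt W/(S-2)^2\le\epsilon V$. ∎

The next lemma limits how well laws with few atoms can follow repeated convolution. Put $\ell=\lceil\log_kS\rceil$ and $T=12\ell$.

**Lemma 3.** *Attach a centered law $\mu_v$ with at most $S$ atoms to each node of a complete $k$-ary tree of depth $T$. Suppose that the leaf laws have variance at most $1$ and fourth moment at most $2K$. Define the defect $d_v$ as $1-\operatorname{Var}\mu_v$ at a leaf. At any other node, define it as the $\zeta$-distance from $\mu_v$ to the convolution of its children's laws. Then, for $S\ge S_0$,*
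$$\bar d:=k^{-T}\sum_vd_v\ge\frac{T}{256S^2}.$$

*Proof.* Write $\mathcal N(b)$ for the centered Gaussian law of variance $b$. Define
$$\Delta_\omega(\mu,\nu)=\mathrm{TV}\big(\mu*\mathcal N(\omega^2),\ \nu*\mathcal N(\omega^2)\big).$$
An indicator convolved with $\mathcal N(\omega^2)$ has second and third derivatives bounded by $\omega^{-2}$ and $\omega^{-3}$. In particular $\Delta_\omega\le\zeta/\omega^2$.

Take nodes whose subtrees are disjoint and together contain $b$ leaves and total defect $\Gamma$. The convolution $\nu$ of their laws satisfies
$$\Delta_\omega(\nu,\mathcal N(b))\le\Gamma/\omega^2+Cb/\omega^3. \tag{3}$$
To see this, expand each node into its children down to the leaves, paying its defect. Replace each leaf law by the Gaussian of equal variance, at cost $C/\omega^3$ by third-order Taylor expansion. Then raise each variance to $1$, paying the leaf defects.

Choose $j$ uniformly from $\{T/2+1,\dots,T\}$. Choose $u$ uniformly at level $j-\ell$, and let $v$ be its ancestor at level $j$. Set
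$$\sigma^2=k^j,\qquad\tau^2=k^{j-\ell},\qquad\omega=\sigma/(4S).$$
Let $\Gamma_u,\Gamma_v$ be the total defects of their subtrees. Let $\Pi$ be the total defect on the path from the parent of $u$ to $v$, inclusive. Let $\nu$ be the convolution of the laws of the children hanging off this path, other than $u$.

Expanding along the path gives $\zeta(\mu_v,\mu_u*\nu)\le\Pi$. Apply (3) at resolution $\omega$ to replace $\mu_u$ by $\mathcal N(\tau^2)$. This Gaussian now smooths $\nu$, so (3) applies to $\nu$ at resolution $\tau$. Hence
$$\Delta_\omega(\mu_v,\mathcal N(\sigma^2))\le\frac{\Pi}{\omega^2}+\frac{\Gamma_u}{\omega^2}+\frac{\Gamma_v}{\tau^2}+C\Big(\frac{\tau^2}{\omega^3}+\frac{\sigma^2}{\tau^3}\Big). \tag{4}$$

The left side exceeds $1/2$. Indeed, the $2\omega$-neighborhood of the atoms of $\mu_v$ has length at most $\sigma$. Its mass is at least $0.95$ under the smoothed $\mu_v$, and at most $0.4$ under the Gaussian.

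Suppose that $\bar d<T/(256S^2)$. Let $\bar d_i$ be the contribution of level $i$ to $\bar d$, so that the mean defect at that level is $k^i\bar d_i$. Then
$$\mathbb E\frac\Pi{\omega^2}=16S^2\,\mathbb E\sum_{i=0}^{\ell-1}k^{-i}\bar d_{j-i}\le\frac{64S^2\bar d}{T}<\frac14.$$
The next two terms of (4) have means at most $16S^2k^{-\ell}\bar d$ and $k^\ell\bar d$. Both are $O(T/S)$. The last term is $O(1/S)$, because $\sigma\ge S^3$. For large $S$ the right side of (4) thus has mean below $1/2$, a contradiction. ∎

Call a level *$A$-small* if all its nodes have $V_v\le A$ and $W_v\le2KA^2$.

**Lemma 4.** *There is $c_1\in(0,1)$ such that the following holds for $S\ge S_0$, $\Lambda\ge1$ and arbitrary rules. If level $t$ is $A$-small and $\Lambda^TA\le c_1/S^2$, then level $t+T$ is $\Lambda^Te^{-T/(512S^2)}A$-small.*

*Proof.* By Lemma 1, Jensen's inequality and $K\ge40$, the nodes at level $t+j$, for $j\ge1$, satisfy
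$$V_v\le\Lambda^jA,\qquad W_v\le\tfrac32K(\Lambda^jA)^2. \tag{5}$$

Fix a node at level $t+T$. For $v$ in its subtree at level $t+j$, let $\mu_v$ be the law of $\xi_v/(\theta^j\sqrt A)$. For $j\ge1$, let $q_v$ be the variance lost by compression at $v$, in the same units. Lemma 1 gives
$$d_v\le q_v+Ck^j\Lambda^jA,\qquad\operatorname{Var}\mu_v\le\sum_{u\text{ child of }v}\operatorname{Var}\mu_u-q_v.$$
Sum over the subtree and apply Lemma 3. For small $c_1$,
$$k^{-T}\operatorname{Var}\mu_{\rm top}\le1-\bar d+CT\Lambda^TA\le1-\frac T{512S^2}.$$
This gives the variance bound. The fourth-moment bound follows from (5), since $e^{-T/(256S^2)}\ge3/4$. ∎

For strong signals we use planar geometry. A *staircase* is a set $U=G+\mathbb R_+^2$, where the finite set $G\subset\mathbb R_+^2$ of generators meets both axes. Write $\mathcal A(U)$ for the area of $\mathbb R_+^2\setminus U$. Define a norm by
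$$\Phi(y)^2=(1-1/S)\|y\|_1^2+\|y\|_2^2/S.$$
The next lemma sharpens, for staircases, the coconvex Brunn–Minkowski inequality (see Khovanskii and Timorin, 2014).

**Lemma 5.** *If $U_1,\dots,U_j$ each have at most $S$ generators, then*
$$\mathcal A(U_1+\dots+U_j)\le\Phi\big(\sqrt{\mathcal A(U_1)},\dots,\sqrt{\mathcal A(U_j)}\big)^2.$$

*Proof.* The lower boundary of the convex hull $\widehat U$ runs from one axis to the other. Its vertices are generators, and its edges $(x_e,-y_e)$ appear in order of decreasing steepness. Therefore
$$\mathcal A(\widehat U)=\frac12\sum_{e,f}\min\{x_ey_f,x_fy_e\}=\frac12\Big\|\sum_ex_e\mathbf 1_{[0,y_e/x_e]}\Big\|_{L^2}^2. \tag{6}$$

Call the part of $\widehat U\setminus U$ vertically above $e$ the pocket of $e$. Suppose that $U$ has $m_e$ horizontal steps there, so that $\sum m_e\le S-1$. Each step starts on or above $e$. A step of width $b$ thus contributes area at least $y_eb^2/(2x_e)$, and the pocket has area at least $x_ey_e/(2m_e)$. By Cauchy–Schwarz and (6),
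$$\mathcal A(U)-\mathcal A(\widehat U)\ge\frac{\big(\sum_e\sqrt{x_ey_e}\big)^2}{2(S-1)}\ge\frac{\mathcal A(\widehat U)}{S-1}.$$
That is, $\mathcal A(\widehat U)\le(1-1/S)\mathcal A(U)$.

The lower boundary of $\sum\widehat U_i$ consists of the edges of all summands, sorted by steepness. So (6) gives $\sqrt{\mathcal A(\sum\widehat U_i)}\le\sum\sqrt{\mathcal A(\widehat U_i)}$.

In this boundary, an edge of $\widehat U_i$ is translated by a sum of generators of the other staircases. The same translate of $U_i$ lies in $U_1+\dots+U_j$. Hence the area missing above the translated edge is at most that of its original pocket. Adding the pockets gives
$$\mathcal A\Big(\sum_iU_i\Big)\le\sum_i\mathcal A(U_i)+2\sum_{i<i'}\sqrt{\mathcal A(\widehat U_i)\mathcal A(\widehat U_{i'})}.$$
Now substitute $\mathcal A(\widehat U_i)\le(1-1/S)\mathcal A(U_i)$. ∎

## Appendix B: Proof of Theorem 1

**Proof of part 1.** Take $\epsilon$ from Lemma 2, with $S_0$ large enough that $\epsilon\le1/20$.

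*Stage 1.* At a leaf, discretize $\xi$ while keeping variance at least $0.95\delta^2$, and apply Algorithm 1. The result has at most $S$ values, variance $V_0\ge0.9\delta^2$ and kurtosis at most $2K$.

Suppose that the beliefs at level $t$ have a common law with variance $V_t$ and kurtosis at most $2K$, and that $\Lambda V_t\le1/20$. Lemma 1 and the budget give
$$V_{t+1}\ge\Lambda V_t(1-\Lambda V_t)(1-\epsilon)\ge0.9\,\Lambda V_t. \tag{7}$$
The new fourth moment is at most $\frac32K(\Lambda V_t)^2$. The kurtosis is thus at most $2K$ both before and after merging, and Lemma 2 bounds the alphabet size by $S$.

Here $\Lambda=k$. Let $t_1$ be the first level with $kV_{t_1}>1/20$. Geometric growth gives $\sum_{t<t_1}kV_t\le1/8$. Since $V_{t_1}\le1$, (7) yields $(k(1-\epsilon))^{t_1}\le2\delta^{-2}$. Hence
$$k^{t_1}\le C\delta^{-2-C/S^2}.$$
The probabilities of a positive belief under $P$ and $Q$ differ by at least $V_{t_1}>1/(20k)$.

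*Stage 2.* Put $a_0=4\log k+2$. A subtree can count any number of bits that is a power of $k$ and at most $S-1$. By Hoeffding's inequality, thresholding a count of constantly many bits makes both error probabilities at most $\frac14e^{-2ka_0}$.

Let $m$ be the largest power of $k$ not exceeding $\min\{S-1,L\}$. The majority of $m$ such bits has both error probabilities at most
$$e^{-ka_0m}\le e^{-a_0\min\{S,L\}}.$$
If $L\le S$, the proof is complete.

*Stage 3.* Otherwise encode the bit as $S-1$ for $P$ and $0$ for $Q$. With $a=a_0$, the message satisfies
$$\Pr\nolimits_Q(M\ge i)\le e^{-ai},\qquad\Pr\nolimits_P(S-1-M\ge i)\le e^{-ai}\qquad(i=0,1,\dots). \tag{8}$$

Suppose that the children of a node satisfy (8), with $a\ge\log k$. An integer $i$ has at most $k^i$ ordered decompositions into $k$ nonnegative parts. A union bound gives
$$\Pr\nolimits_Q(\Sigma\ge y)\le e^{-(a-\log k)y}\qquad\text{for real }y\ge0.$$
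The same bound holds for $k(S-1)-\Sigma$ under $P$.

For $i\ge1$, the event $M\ge i$ implies $\Sigma\ge gi$, and $M\le S-1-i$ implies $k(S-1)-\Sigma\ge gi$. So the node satisfies (8) with parameter $g(a-\log k)$. Since $g\ge4/3$, this recursion has its fixed point at or below $4\log k$. After $j$ levels, therefore, $a\ge2g^j$.

Thresholding at $(S-1)/2$ has error at most $2e^{-(S-1)g^j}$. Take the least $j$ with $(S-1)g^j\ge2L$. The number of leaves is at most
$$Ck^{t_1}Sk^j\le Ck^{t_1}L^{\log k/\log g}\le C\delta^{-2-C/S^2}L^{1+C/S}.\qquad∎$$

**Proof of part 2.** Enlarging the alphabet only helps. After adjusting $c$, we may therefore assume $S\ge S_0$.

Error at most $1/3$ forces $n\delta^2\ge V_{\rm root}\ge4/9$. Let $t$ be the largest multiple of $T$ with $k^t\delta^2\le c_1/S^2$, or $0$ if there is none. Then $k^t\le n$ and $t\ge\log_k(\delta^{-2})-O(\log S)$.

Level $0$ is $\delta^2$-small. By Lemma 4, level $t$ is $A$-small with
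$$A=k^t\delta^2e^{-t/(512S^2)}\le\min\{1/2,\ Ck^t\delta^{2+c/S^2}\}.$$

The messages at level $t$ are independent under each hypothesis. By (1), their joint affinity is at least $e^{-2An/k^t}$. The error of any test is at least half the squared affinity. Hence $L-\log2\le4An/k^t$, which gives
$$n\ge c\,\delta^{-2-c/S^2}L.$$

Theorem 2(1), together with $\mathsf D\le K\delta^2$, gives $n\ge c\,\delta^{-2}L^{1+c/S}$. Take the geometric mean of the two bounds. ∎

## Appendix C: Proof of Theorem 2

Some value of the private randomness does at least as well as the average, so we assume that the rules are deterministic. Put $s=\log(2S)$ and $R(n)=2(n\mathsf D+1)$.

Consider a message $M$ computed from at most $n$ samples. Its possible values have probabilities $P_i,Q_i$, both positive because $\mathsf D<\infty$. Associate with it the generators
$$\Big(\big(\log\tfrac1{Q_i}-s\big)_+,\ \big(\log\tfrac1{P_i}-s\big)_+\Big).$$
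Write $U(M)$ for the generated set and $\mathcal A(M)$ for the area of its complement. We need three facts.

**(a)** *$U(M)$ is a staircase whose complement lies in $[0,R(n)]^2$.*

The values with $Q_i\ge1/(2S)$ carry at least half the $Q$-mass. Data processing gives $\sum_i Q_i(\log(Q_i/P_i))_+\le n\mathsf D+1$. So one of these values has $\log(Q_i/P_i)\le R(n)$. Its generator is $(0,b)$ with $b\le R(n)$. The other axis is symmetric.

**(b)** *If the error is at most $e^{-L}$, then $L\le s+\sqrt{\mathcal A(M_{\rm root})}$.*

The error is $\sum_i\min\{P_i,Q_i\}$. Every generator thus has a coordinate at least $L-s$, so the complement contains $[0,L-s)^2$.

**(c)** *Let $M$ be a function of messages $M_1,\dots,M_j$, with $j\le k$, and of further samples. Suppose that these inputs use disjoint samples, at most $n$ in total. Suppose also that freezing $M_1,\dots,M_j$ at any values gives a message of area at most $B$. Then*
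$$\mathcal A(M)\le\Phi\big(\sqrt{\mathcal A(M_1)},\dots,\sqrt{\mathcal A(M_j)}\big)^2+S^jB+2ksR(n). \tag{9}$$

For a tuple $\mathbf i$ of input values, let $p_{\mathbf i}$ be the sum of their generators and $U^{\mathbf i}$ the staircase of the frozen message. An output is at least as probable as any tuple times the output's conditional probability given that tuple. Taking logarithms gives
$$U(M)\supseteq(ks,ks)+\bigcup_{\mathbf i}(p_{\mathbf i}+U^{\mathbf i}).$$
A point of the quadrant outside the union lies either outside $\sum_uU(M_u)$ or in some $p_{\mathbf i}+(\mathbb R_+^2\setminus U^{\mathbf i})$. By (a), the translation adds area at most $2ksR(n)$. Lemma 5 now gives (9).

**Proof of part 1.** Let $\mathcal A_t$ be the largest area at level $t$. Set
$$\lambda=k^2-k(k-1)/S=k^{2\rho}\ge3k/2.$$
By (9) with $B=0$,
$$\mathcal A_{t+1}\le\lambda\mathcal A_t+2ksR(k^{t+1}).$$

Let $t_0\ge0$ be the least integer with $x:=k^{t_0}\mathsf D\ge s$. Then $R(k^{t_0+i})\le4k^ix$, and $\mathcal A_{t_0}\le16x^2$ by (a). Thus
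$$\mathcal A_{t_0+j}\le\lambda^jx^2\Big(16+8k\sum_{i\ge1}(k/\lambda)^i\Big)\le25k\lambda^jx^2.$$
If $n\ge k^{t_0}$, fact (b) gives $L\le6\sqrt k\,x^{1-\rho}(n\mathsf D)^\rho$. The claim follows because $x\le\max\{\mathsf D,ks\}$ and $s^{1-\rho}\le C$.

Otherwise $n\mathsf D<s$. The Bretagnolle–Huber inequality states that the error is at least $\frac12e^{-n\mathsf D}$. Hence $L\le\log2+s^{1-\rho}(n\mathsf D)^\rho$. ∎

**Proof of part 2.** Put $m=40^4S^6$ and define $\beta$ by
$$(km)^{1-\beta}=1+\frac1{10S}.$$
Then $\beta\ge3/4$ and $1-\beta\ge c/(S\log S)$. We show by induction on $n$ that every network has $\sqrt{\mathcal A(M_{\rm root})}\le Hn^\beta$, for a large $H=H(k,S,\mathsf D)$. By (b), this suffices. A network without samples has area zero.

The nodes whose subtrees hold more than $n/2$ samples form a path from the root. The *load* of a path node is the number of samples at that node and in its off-path subtrees. Call the node *big* if its load exceeds $n/m$. There are fewer than $m$ big nodes.

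Cut the remaining stretches of the path greedily into runs of total load at most $n/m$. Two consecutive runs in one stretch have load above $n/m$, so there are at most $3m$ runs.

Move up the path, starting from a constant message, and apply (9) to each big node and each run:

- For a run, $j=1$ and $B\le H^2(n/m)^{2\beta}$ by induction.
- For a big node, $B\le R(1)^2$ by (a).

Since $2\beta-1\ge1/2$, the additive terms in (9) total at most
$$E=4SH^2n^{2\beta}m^{-1/2}+C''n,$$
where $C''=C''(k,S,\mathsf D)$. For large $H$ this gives $\sqrt E\le Hn^\beta/(10S)$.

Let $y$ list the square roots of the areas of the off-path children of big nodes. For nonnegative arguments, $\Phi$ is increasing and $1$-Lipschitz in each coordinate. Moreover,
$$\Phi(\Phi(y'),y'')\le\Phi(y',y''),\qquad(F+\sqrt{e})^2+e'\le(F+\sqrt{e+e'})^2.$$
The first inequality follows from $\Phi(y')\le\|y'\|_1$. Applying these facts successively along the path gives
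$$\sqrt{\mathcal A(M_{\rm root})}\le\Phi(y)+\sqrt E.$$

By induction and concavity, a big node of load $b$ contributes at most $Hk^{1-\beta}b^\beta\le H(km/n)^{1-\beta}b$ to $\|y\|_1$. Every off-path subtree holds at most $n/2$ samples. Hence
$$\|y\|_1\le Hn^\beta\Big(1+\frac1{10S}\Big),\qquad\|y\|_\infty\le0.6\,Hn^\beta.$$
Using $\|y\|_2^2\le\|y\|_1\|y\|_\infty$, we conclude that
$$\frac{\sqrt{\mathcal A(M_{\rm root})}}{Hn^\beta}\le\Big(1+\frac1{10S}\Big)\Big(1-\frac1{5S}\Big)+\frac1{10S}\le1.\qquad∎$$

## Appendix D: Proof of Theorem 3

Take $K=40$ throughout.

**Proof of part 1.** We may assume $S\ge S_0$. Let $V_t^*,W_t^*$ be the moments of the exact posterior mean at level $t$. By Jensen's inequality they bound the moments under any rules.

Exact beliefs have symmetric laws. In the notation of Lemma 1,
$$w(1-r^2/w^2)=(1-x^2)(1-y^2)/w.$$
The average of $1/w$ over the sign of $y$ is at least $1$. Therefore
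$$V_{t+1}^*\le F(V_t^*),\qquad F(V)=1-(1-\theta^2V)^k\le\Lambda V-\theta^4V^2.$$
The map $F$ is increasing, and its iterates from $1$ decrease to a fixed point. Hence $\limsup V_t^*\le k^2(\Lambda-1)_+$. This settles the case $\Lambda\le1$.

Now let $1<\Lambda\le1+c/S^2$, with $c$ small enough that $\Lambda^2\le4/3$. Lemma 1 gives
$$\limsup W_t^*\le80\big(k^2(\Lambda-1)\big)^2.$$
So some level, independent of the rules, is $A$-small with $A=2k^2(\Lambda-1)$.

For small $c$, both $\Lambda^TA\le c_1/S^2$ and $\Lambda e^{-1/(512S^2)}<1$. Lemma 4 then applies indefinitely, and the variance bound decreases geometrically every $T$ levels. In between, it grows by a factor of at most $\Lambda^T$. ∎

**Proof of part 2.** A node can multiply its belief by any $a\in[0,1]$. To do so, it replaces its message, with probability $1-a$, by an independent draw from the message's marginal law. For $a>0$ this preserves the alphabet and the kurtosis.

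Shrink the leaf beliefs in this way to $\pm1/S$. Suppose that a level has variance $S^{-2}$ and kurtosis at most $2K$. For $S\ge S_0$, the step leading to (7) gives a belief with at most $S$ values, kurtosis at most $2K$, and variance at least
$$\Lambda S^{-2}(1-k/S^2)(1-\epsilon).$$
This is at least $S^{-2}$ when $\Lambda\ge1+C/S^2$. Shrink the variance back to $S^{-2}$ and continue.

For $S<S_0$, taking $C>kS_0^2$ makes the hypothesis impossible, because $\Lambda\le k$. ∎

## References

- Boppana R (1985). Amplification of probabilistic Boolean formulas. *FOCS*.
- Braverman M, Garg S, Zamir O (2021). Tight space complexity of the coin problem. *FOCS*.
- Cover T (1969). Hypothesis testing with finite statistics. *Annals of Mathematical Statistics*.
- Evans W, Kenyon C, Peres Y, Schulman L (2000). Broadcasting on trees and the Ising model. *Annals of Applied Probability*.
- Jain V, Koehler F, Liu J, Mossel E (2019). Accuracy-memory tradeoffs and phase transitions in belief propagation. *COLT*.
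- Kanoria Y, Montanari A (2011). Subexponential convergence for information aggregation on regular trees. *IEEE CDC*.
- Kartowsky A, Tal I (2019). Greedy-merge degrading has optimal power-law. *IEEE Transactions on Information Theory*.
- Kazemi H, Pensia A, Jog V (2025). The sample complexity of distributed simple binary hypothesis testing under information constraints. *COLT*.
- Khovanskii A, Timorin V (2014). On the theory of coconvex bodies. *Discrete & Computational Geometry*.
- Koppel A, Pradhan H, Rajawat K (2020). Consistent online Gaussian process regression without the sample complexity bottleneck. arXiv:2004.11094.
- Tal I, Vardy A (2013). How to construct polar codes. *IEEE Transactions on Information Theory*.
- Tay WP, Tsitsiklis J, Win M (2008). On the subexponential decay of detection error probabilities in long tandems. *IEEE Transactions on Information Theory*.
- Valiant L (1984). Short monotone formulae for the majority function. *Journal of Algorithms*.
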